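# Private Tail Coresets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Feldman, Fiat, Kaplan and Nissim [STOC 2009] introduced private coresets and showed that they incur an additive error proportional to the diameter of the domain. For k-center, this error is as large as the answer. We measure the additive error in *people* instead. A *tail coreset* approximates, for every set of $k$ centers and every radius, the number of input points that the centers fail to serve within that radius. One such coreset answers k-center, k-median and k-mean queries, with any number of outliers.

For every fixed $\epsilon>0$ we construct tail coresets in polynomial time, under approximate differential privacy, for points in a Euclidean unit ball of any dimension. Counts, and radii above a chosen resolution $\lambda$, are preserved up to a factor $1+\epsilon$. The additive error in the counts is $k^{O(1/\epsilon^2)}+k^2\sqrt d$, up to polylogarithmic factors, for constant privacy loss.

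We also show that the exponent $\Theta(1/\epsilon^2)$ is optimal for polynomial-time tail coresets with nonnegative weights, assuming that random $\ell$-SAT formulas with $N$ variables and $N^{\Omega(\ell)}$ clauses are hard to refute. Without the time bound, error polynomial in $k$, $d$, $1/\epsilon$ and logarithmic factors suffices.

**Keywords:** Coresets, differential privacy, k-center, outliers.

## 1. INTRODUCTION

A private coreset [11] is a differentially private weighted point set on which every choice of $k$ centers has about the same cost as on the input. It is published once and can then be queried without limit. The paper that introduced the notion left two obstacles.

The first concerns the objective. The additive error must grow with the diameter of the domain. A sum of $n$ distances can absorb this error, but a maximum cannot, and so k-center was set aside in [11].

The second concerns the dimension. The efficient construction of [11] has error exponential in $d$. Ghazi et al. [13] observe that later constructions with a factor near 1 share this dependence. They prove hardness for a constant factor in $\ell_\infty$ and for the factor $1\pm\Theta(1/d^2)$ in $\ell_2$, and ask whether constant-factor hardness holds in $\ell_2$ as well.

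**Tail Coresets.** Consider a planner who compares sites for $k$ hospitals. Her basic question is how many people would live at distance $r$ or more from all of them. A tail coreset answers every such question, up to a factor $1+\epsilon$ in $r$, a factor $1+\epsilon$ in the count, and $\beta$ people.

The error in the count is relative to the count, not to $n$. If a plan leaves only $10\beta$ people far away, the coreset must show it, however large the population is. This is much more than a k-median coreset provides. In particular, small tail coresets do not exist even without privacy (Claim 2.3), so the route of [11] from small coresets to private ones is closed.

### 1.1 Our Contributions

1. **Efficient private tail coresets** (Theorem 4.1). For fixed $\epsilon$, we give a polynomial-time $(\alpha,\delta)$-differentially private construction for the Euclidean unit ball. It handles all radii $r\ge\lambda$, with
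$$\beta=O_\epsilon(1)\cdot\frac{(k\Lambda)^{O(1/\epsilon^2)}+k^2\sqrt d\,\Lambda^{O(1)}}{\alpha},\qquad \Lambda=\ln\frac{nd}{\delta\lambda}.$$
Both $k$ and $d$ are part of the input.

2. **Range counting with relative error** (Theorem 4.3). The main step produces private synthetic data that counts the points in every intersection of $k$ balls and complements of balls. The count has relative error $\epsilon$ and a similar additive error. Points within $\epsilon$ of a boundary may go either way.

3. **A matching lower bound on the exponent** (Theorem 6.2). Under a hypothesis on refuting random SAT, polynomial-time private tail coresets need $\beta\ge k^{\Omega(1/\epsilon^2)}$, already in dimension $O_\epsilon(\log k)$.

Our privacy is approximate, whereas that of [11] is pure. The degree of the running time is a large function of $\epsilon$. The lower bound concerns tail coresets with nonnegative weights, and we do not claim it for coresets that preserve only the k-median cost.

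**Potential Applications.**

1. **k-center.** For any centers, the coreset yields a radius between the k-center cost with $3\beta$ outliers and the cost with none, up to a factor $1+\epsilon$ and the resolution $\lambda$.
2. **Robust clustering.** The exponent of the distances and the number of outliers can be chosen after publication (Claim 2.2).
3. **Ordinary private coresets.** As a special case, we obtain polynomial-time $(1+\epsilon)$-coresets for k-median and k-mean with centers in the unit ball and additive error $O(\beta)$. So the constant-factor hardness of [13] has no Euclidean counterpart.

### 1.2 Related Work

Efficient private coresets with larger multiplicative factors appear in [12, 20]. Ghazi, Kumar and Manurangsi [15] reach the factor $1+\epsilon$ with error exponential in $d$. Private range counting with fuzzy boundaries was studied in low dimension by Huang and Yi [18]. For a single ball in high dimension, Andoni et al. [3] give a data structure whose additive error is a power of $n$.

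The closest tool is the PREM algorithm of Ghazi et al. [14], which answers a fixed list of counting queries with relative error. It implies that private tail coresets exist. Its running time, however, grows with the sizes of the domain and of the list, and both are exponential here. Section 3 is PREM with one change: the list may depend on the current synthetic data. Our main work is to reduce the domain and the list to polynomial size.

We borrow several other ideas.

- Splitting a set into nearly homogeneous parts follows the stable regularity lemma of Malliaris and Shelah [22]. Radii of enclosing balls serve as a potential, as in [5].
- Summarizing a point by a projection and the length of its residual follows Sohler and Woodruff [23].
- Searching a net after a random projection follows [15].
- Section 5 adapts the bi-criteria iteration of [11].
- The lower bound uses the embedding of set disjointness from [4], and the principle that private algorithms become stable in total variation when given quadratically more data [6].

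## 2. DEFINITIONS

A database is a sequence $P=(p_1,\dots,p_n)$, where $n\ge2$ is public. Each record is a point of the unit ball of $\mathbb R^d$ or is *absent*. Absent records contribute to no count. Two databases are neighbors if they differ in one record. An algorithm $\mathcal A$ is $(\alpha,\delta)$-private if
$$\Pr[\mathcal A(P)\in E]\le e^\alpha\Pr[\mathcal A(P')\in E]+\delta$$
for all neighbors $P,P'$ and all events $E$. Throughout, $\alpha,\epsilon,\lambda\in(0,1]$ and $\delta\in(0,1/2]$.

We view databases and finite weighted sets as measures. All weights are nonnegative. A query is a nonempty set $Q\subset\mathbb R^d$ of at most $k$ points, and
$$T_P(Q,r)=P\{x:\operatorname{dist}(x,Q)\ge r\}.$$

**Definition 2.1.** *A weighted set $C\subset\mathbb R^d$ is an $(\epsilon,\beta,\lambda)$-tail coreset of $P$ if, for every query $Q$ and every $r\ge\lambda$,*
$$T_C(Q,(1+\epsilon)r)\le(1+\epsilon)\,T_P(Q,r)+\beta,$$
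$$T_P(Q,(1+\epsilon)r)\le(1+\epsilon)\,T_C(Q,r)+\beta.$$

A distant query shows that the total weights satisfy the same two inequalities.

Let $\operatorname{far}_t(P,Q)=\inf\{r>0:T_P(Q,r)\le t\}$ be the k-center cost with $t$ outliers. For $z\ge1$, let
$$\operatorname{cost}_{z,t}(P,Q)=\int_0^\infty zr^{z-1}\,(T_P(Q,r)-t)_+\,dr.$$
This is the sum of the $z$-th powers of the distances after the farthest $t$ units of weight are dropped.

**Claim 2.2.** *Let $C$ be an $(\epsilon,\beta,\lambda)$-tail coreset of $P$. For all $Q$, $z\ge1$ and $t\ge0$, with $t'=(1+\epsilon)t+\beta$,*
$$\operatorname{far}_{t'}(C,Q)\le(1+\epsilon)\max\{\lambda,\operatorname{far}_t(P,Q)\},$$
$$\operatorname{cost}_{z,t'}(C,Q)\le(1+\epsilon)^{z+1}\big(\operatorname{cost}_{z,t}(P,Q)+n\lambda^z\big).$$
*Both inequalities also hold with $P$ and $C$ exchanged.*

**Proof.** For $r\ge\lambda$ we have $(T_C(Q,(1+\epsilon)r)-t')_+\le(1+\epsilon)(T_P(Q,r)-t)_+$, which gives the first inequality. For $r<\lambda$ the left side is at most $(1+\epsilon)n$. Integrating gives the second. The same argument applies after the exchange. □

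Take $t=0$ and $\lambda=1/n$. If $C$ and $Q$ lie in a ball of constant radius, restoring the dropped weight costs $O_z(\beta)$. This recovers the usual guarantee for k-median and k-mean.

The next claim uses the standard example for farthest-point queries [1].

**Claim 2.3.** *Let $k=1$, $\epsilon=1/100$, and let $\beta$ be a positive integer such that $4\beta$ divides $n$. In dimension $O(\log n)$, some database has no tail coreset with fewer than $n/(4\beta)$ points.*

**Proof.** Take $n/(4\beta)$ unit vectors at mutual distance at least 1, each repeated $4\beta$ times. The query $\{0\}$ shows that $C$ has weight at most $\beta$ outside radius $1.03$. For each input vector $v$, the query $\{-v\}$ shows that $C$ has weight more than $2\beta$ at distance at least $1.98$ from $-v$. So some $c\in C$ satisfies
$$\|c-v\|^2=2\|c\|^2+2-\|c+v\|^2<1/4.$$
These points are distinct for distinct $v$. □

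**Conventions.** We count arithmetic operations on reals. "With high probability" (w.h.p.) means with probability $1-n^{-c}$, for a constant $c$ of our choice. We assume $k,1/\alpha\le n$, since otherwise our bounds on $\beta$ exceed $n$ and the empty coreset works.

A ball of radius at most 2 around the origin of $\mathbb R^m$ has an explicit $\gamma$-net of size $O(1/\gamma)^m$. It consists of the points of $(\gamma/\sqrt m)\mathbb Z^m$ in the ball, and rounding toward zero finds a nearby net point.

## 3. AN INFORMATION THEORETIC UPPER BOUND

Let $X$ be a finite public set. An *auditor* maps each measure $\nu$ on $X$ of total weight at most $n$ to a list $\mathcal T(\nu)$ of at most $H$ subsets of $X$. The list always includes $X$.

**Theorem 3.1.** *For every auditor and every $\zeta\in(0,1/4]$ there is an $(\alpha,\delta)$-private algorithm with the following guarantee. Given a database $\mu$ over $X$, it outputs $m=O(\log n)$ disjoint sets $X_j\subseteq X$ and a measure $\nu_j$ on each. Let $\mu_j$ be the restriction of $\mu$ to $X_j$. W.h.p., $\mu(X\setminus\bigcup_jX_j)\le\beta_0$ and*
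$$|\mu_j(A)-\nu_j(A)|\le\zeta\,\nu_j(A)+\beta_0\qquad\text{for all }j\text{ and all }A\in\mathcal T(\nu_j),\tag{1}$$
*where $1\le\beta_0\le\operatorname{poly}(1/\zeta,\ln(n|X|H/\delta))/\alpha$. The running time and the number of calls to the auditor are polynomial in $n,|X|,H,1/\zeta$.*

**Proof.** Let $M=\lfloor32\zeta^{-2}\ln|X|\rfloor+1$. The noise scale $b$ and a bound $\tau$ on the noise are set below. Start with $Y=X$ and run at most $m=\lceil3\ln n\rceil+1$ epochs.

An epoch first computes $\tilde n=\min\{n,\mu(Y)+\operatorname{Lap}(b)\}$. The algorithm stops if $\tilde n\le20\tau/\zeta$ or $Y=\emptyset$. Otherwise let $\nu$ be uniform on $Y$ with total weight $\tilde n$, and perform the following round at most $M$ times.

1. Set $S=Y$ and $\phi\equiv0$.
2. Go through the nonempty sets $D=A\cap S$, for $A\in\mathcal T(\nu|_S)$, and the signs $s=\pm1$. Test whether
$$s(\mu(D)-\nu(D))+\operatorname{Lap}(b)>\zeta\nu(D)+\tau.$$
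At the first yes, set $\phi=s$ on $D$, remove $D$ from $S$, and restart this step. Go to step 3 when a whole list passes without a yes.
3. If $\nu(S)\ge\tilde n/2$, output $(S,\nu|_S)$, remove $S$ from $Y$, and end the epoch. Otherwise multiply $\nu$ by $e^{\zeta\phi/4}$ and rescale it to total weight $\tilde n$.

The algorithm also stops if an epoch uses all its rounds without an output.

*Privacy.* Each round is a sweep in the sense of Lemma A.1. There are at most $m(M+1)$ rounds and noisy counts. By composition, $b=O(mM\ln(mM/\delta)/\alpha)$ suffices.

*Accuracy.* A round has at most $2H(|X|+1)$ tests. So w.h.p. every noise term has magnitude at most $\tau=O(b\ln(n|X|HM))$. Assume this event. A list that passes without a yes gives (1), with additive term $2\tau$.

Suppose that a round ends in an update. Each removed set has $s(\mu(D)-\nu(D))>\zeta\nu(D)$. The removed sets are disjoint and have $\nu$-weight more than $\tilde n/2$. Hence $\mu(\phi)-\nu(\phi)\ge\zeta\tilde n/2$, where $\mu(\phi)$ denotes the integral of $\phi$. Normalizing $\mu|_Y$ and $\nu$ to probability measures $\bar\mu$ and $\bar\nu$,
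$$\bar\mu(\phi)-\bar\nu(\phi)\ge\zeta/2-\tau/\tilde n\ge\zeta/4.$$
As in [17], Hoeffding's lemma shows that the update lowers $\operatorname{KL}(\bar\mu\|\bar\nu)$ by at least $(\zeta/4)^2-(\zeta/4)^2/2=\zeta^2/32$. The divergence starts at most at $\ln|X|$, so the epoch has an output within $M$ rounds.

The list includes $X$, so the output satisfies $\mu(S)\ge(1-\zeta)\tilde n/2-2\tau\ge\mu(Y)/3$. Thus the algorithm stops within $m$ epochs, with $\mu(Y)\le21\tau/\zeta$. Take $\beta_0=21\tau/\zeta$. □

With a fixed list we obtain the following consequence of [14].

**Corollary 3.2.** *There is an $(\alpha,\delta)$-private algorithm, not necessarily efficient, that w.h.p. outputs an $(\epsilon,\beta,\lambda)$-tail coreset with $\beta=\operatorname{poly}(k,d,1/\epsilon,\Lambda)/\alpha$.*

**Proof.** Round the input to an $\epsilon\lambda$-net $X$. List all sets $\{x\in X:\operatorname{dist}(x,Q)\ge r\}$. Balls have VC dimension $d+1$, so there are at most $(|X|+1)^{k(d+1)}$ of these sets. Apply Theorem 3.1 with $\zeta=\epsilon/4$ in place of $\zeta$, and output $\sum_j\nu_j$. Summing (1) over $j$ gives Definition 2.1. □

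## 4. EFFICIENT PRIVATE TAIL CORESETS

**Theorem 4.1.** *Fix $\epsilon\in(0,1]$. There is an $(\alpha,\delta)$-private algorithm, running in time $(nd\Lambda)^{O_\epsilon(1)}$, that w.h.p. outputs an $(\epsilon,\beta,\lambda)$-tail coreset with*
$$\beta=O_\epsilon(1)\cdot\frac{(k\Lambda)^{O(1/\epsilon^2)}+k^2\sqrt d\,\Lambda^{O(1)}}{\alpha}.$$
*The constants in the two exponents of this bound are absolute. The coreset lies in a ball of constant radius.*

We first work at a single scale, with a larger class of queries.

**Definition 4.2.** *A $k$-range function is $F=\min_{i\le k}f_i$, where $f_i(x)=\sigma_i(\|x-q_i\|-r_i)$ with $\sigma_i=\pm1$, $q_i\in\mathbb R^d$ and $r_i\in\mathbb R$. Measures $P$ and $C$ are $(\epsilon,\beta)$-close if every such $F$ satisfies*
$$C\{F\ge\epsilon\}\le(1+\epsilon)P\{F\ge0\}+\beta\quad\text{and}\quad P\{F\ge\epsilon\}\le(1+\epsilon)C\{F\ge0\}+\beta.$$

The class of $k$-range functions is closed under adding a constant.

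**Theorem 4.3.** *Fix $\epsilon\in(0,1]$. There is an $(\alpha,\delta)$-private algorithm, running in time $(nd)^{O_\epsilon(1)}$, whose output lies in the ball of radius 2 and is w.h.p. $(\epsilon,\beta)$-close to its input, with*
$$\beta=O_\epsilon(1)\cdot\frac{(k\Lambda)^{O(1/\epsilon^2)}+k\sqrt d\,\Lambda^{O(1)}}{\alpha}.$$

**Overview of the Construction.**

1. Section 4.1 builds an auditor whose polynomially many tests certify all $k$-range functions at once.
2. Section 4.2 privately finds a domain of polynomial size in which every record has a proxy. Together these two steps prove Theorem 4.3.
3. Section 4.3 applies Theorem 4.3 to the pieces of a private decomposition, which makes the error in the radius multiplicative.

### 4.1 An Auditor for k-Range Functions

Let $X$ be a finite subset of $B(0,2)$. Fix $\eta\in(0,1]$ and $\zeta\in(0,1/8]$, and set
$$L=\lceil32/\eta^2\rceil,\qquad \rho_j=\eta\sqrt{j/8}\quad(0\le j\le L),\qquad s=\lceil(128/\eta^2)^2\rceil.$$
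Then $2\le\rho_L\le3$. Let $Z$ consist of the origin and all averages of $s$ points of $X$, with repetitions allowed. A *level-$j$ ball* is a closed ball $B(z,\rho_j)$ with $z\in Z$.

The next lemma says that a ball has one typical distance to each query point. The points at any other distance fit into two balls of a lower level.

**Lemma 4.4.** *Let $B=B(z,\rho_j)$ be a level-$j$ ball, let $q\in\mathbb R^d$, and put $g=\sqrt{\|z-q\|^2+\rho_j^2}$. Each of the sets*
$$E^+=\{x\in X\cap B:\|x-q\|\ge g+\eta\},\qquad E^-=\{x\in X\cap B:\|x-q\|\le g-\eta\}$$
*is empty if $j=0$, and lies in a level-$(j-1)$ ball otherwise.*

**Proof.** If either set is nonempty then $g>0$. Put $a=\eta/(2g)$.

For $x\in E^+$, expanding $\|x-q\|^2$ gives $\langle x-z,z-q\rangle\ge g\eta$. Therefore
$$\|x-z-a(z-q)\|^2\le\rho_j^2-2ag\eta+a^2g^2\le\rho_j^2-\eta^2/4.$$

For $x\in E^-$ we have $g\ge\eta$, so $a\le1/2$, and
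$$\begin{aligned}\|x-(1-a)z-aq\|^2&=(1-a)\|x-z\|^2+a\|x-q\|^2-a(1-a)\|z-q\|^2\\&\le\rho_j^2-a(2g\eta-\eta^2)+a^2g^2\le\rho_j^2-\eta^2/4.\end{aligned}$$

So a nonempty $E\in\{E^+,E^-\}$ lies in a ball of squared radius $\rho_j^2-\eta^2/4$, which forces $j\ge2$. Project the center of this ball onto the convex hull of $E$. No distance to a point of $E$ increases.

Now sample $s$ points from a distribution on $E$ whose mean is the new center. Their average has expected squared distance at most $4/s$ from that center. So some $z'\in Z$ is within $2/\sqrt s$ of it. The squared radius of $E$ around $z'$ is at most $\rho_j^2-\eta^2/4+16/\sqrt s\le\rho_{j-1}^2$. □

**The auditor.** Let $\theta=\zeta/k$. Given $\nu$, we build a tree. A node of level $j$ is a pair $(A,B)$, where $B$ is a level-$j$ ball and $A\subseteq X\cap B$. The root is $(X,B(0,\rho_L))$. Each node has a *remainder* $R$, initially equal to $A$. Nodes of level 0 are leaves. At a node of level $j\ge1$ we do the following.

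1. While $\nu(R)>1$ and some level-$(j-1)$ ball $B'$ has $\nu(R\cap B')>\theta\nu(R)$, create a *peeled child* $(R\cap B',B')$ and replace $R$ by $R\setminus B'$.
2. For the final $R$ and every level-$(j-1)$ ball $B'$, create a *probe child* $(R\cap B',B')$.

The list $\mathcal T(\nu)$ consists of the sets $A$ and $R$ of all nodes.

A node has at most $h=\lceil\theta^{-1}\ln n\rceil$ peeled children. So the list has length at most $2(h+|Z|+1)^L$ and is computed in polynomial time for fixed $\eta$ and $\zeta$. Every probe child satisfies
$$\nu(R\cap B')\le\theta\nu(R)+1.\tag{2}$$
Although the tree is large, one query will use at most $K=(h+1)^L$ of its remainders.

**Lemma 4.5.** *Suppose that $|\mu(A)-\nu(A)|\le\zeta\nu(A)+\beta_0$ for all $A\in\mathcal T(\nu)$, where $\beta_0\ge1$. Then for every $k$-range function $F$ and all $\kappa,\kappa'\in\{\mu,\nu\}$,*
$$\kappa\{F\ge\eta\}\le(1+8\zeta)\,\kappa'\{F\ge-\eta\}+9kK\beta_0.$$

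**Proof.** We select remainders recursively, starting at the root. At a node $(A,B)$, let $g_i$ be the number that Lemma 4.4 assigns to $B$ and $q_i$, and put $\bar f_i=\sigma_i(g_i-r_i)$. Recurse into all peeled children. Then treat the remainder $R$ as follows.

- Suppose $\bar f_i\ge0$ for all $i$. Select $R$. A point of $R$ with $F<-\eta$ has $f_i\le\bar f_i-\eta$ for some $i$. By Lemma 4.4, these points are covered by $k$ probe children.
- Suppose $\bar f_i<0$ for some $i$. Every point of $R$ with $F\ge\eta$ has $f_i\ge\bar f_i+\eta$. By Lemma 4.4, one probe child contains all these points. Recurse into it.

At level 0, the exceptional sets in both cases are empty.

At each node the recursion enters at most $h+1$ children, whose sets are disjoint. If it selects the remainder, it enters at most $h$ children, all disjoint from the remainder. So we select at most $K$ pairwise disjoint remainders. Their union $G$ contains $X\cap\{F\ge\eta\}$, and hence
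$$\kappa\{F\ge\eta\}\le(1+\zeta)\nu(G)+K\beta_0.$$

By (2) and the hypothesis, each probe child of a selected $R$ has $\kappa'$-weight at most $2\theta\nu(R)+3\beta_0$. Therefore
$$\kappa'\{F\ge-\eta\}\ge\kappa'(G)-2k\theta\nu(G)-3kK\beta_0\ge(1-3\zeta)\nu(G)-4kK\beta_0.$$
Combine the two bounds, using $(1+\zeta)/(1-3\zeta)\le1+8\zeta\le2$. □

### 4.2 A Private Domain of Polynomial Size

A proxy will not be near the point it represents. We only need that, for each query point, few records and proxies disagree on their distance to it. The first step is a private dictionary that captures every popular direction.

**Lemma 4.6.** *Fix $\gamma\in(0,1]$. There is a polynomial-time $(\alpha,\delta)$-private algorithm whose transcript lists $n^{O_\gamma(1)}$ unit vectors, called atoms. The transcript and $p_i$ determine a subspace $V_i$ spanned by at most $64/\gamma^2$ atoms. Let $e_i$ be the component of $p_i$ orthogonal to $V_i$. W.h.p., every unit vector $u$ satisfies*
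$$|\{i:\langle e_i,u\rangle\ge\gamma\}|\le\beta_1=\sqrt d\cdot\operatorname{poly}(1/\gamma,\ln(n/\delta))/\alpha.$$

**Proof.** Initially $V_i=\{0\}$ and all present records are active. Let $m=O(\gamma^{-4}\ln n)$, and let $W$ be a $\gamma/4$-net of the unit ball of $\mathbb R^m$. The noise scales $b,\sigma$ and the noise bound $\tau$ are set below. Perform $M=\lceil512\gamma^{-3}\ln(2n/\gamma^2)\rceil$ rounds.

1. Publish a fresh Johnson–Lindenstrauss matrix $G\in\mathbb R^{m\times d}$.
2. For each $w\in W$ in turn, let $I_w$ be the set of active records, not yet captured in this round, with $\langle Ge_i,w\rangle\ge\gamma/2$. Publish whether $|I_w|+\operatorname{Lap}(b)>21\tau/\gamma$. If so, the records of $I_w$ are *captured*.
3. For each captured set, publish $\sum_{i\in I_w}e_i+\mathcal N(0,\sigma^2I)$. Its normalization $a_w$ is a new atom. A record $i\in I_w$ adds $a_w$ to $V_i$ if $\langle e_i,a_w\rangle\ge\gamma/8$.
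4. Records that were not captured become inactive permanently.

Adding an atom lowers $\|e_i\|^2$ by at least $\gamma^2/64$. This bounds the number of atoms per record.

*Privacy.* The state of a record depends only on its own point and on the transcript. So step 2 is a sweep (Lemma A.1). The captured sets are disjoint, so the concatenation of the sums in step 3 has $\ell_2$-sensitivity at most 2. By composition, $b,\sigma=O(M\ln(M/\delta)/\alpha)$ suffice.

*Accuracy.* Choose $\tau=\sqrt d\cdot\operatorname{poly}(1/\gamma,\ln(n/\delta))/\alpha$ so that w.h.p. it bounds the norm of every noise term. Also w.h.p., each $G$ preserves all inner products of the current residuals up to $\gamma^2/8$. It then preserves the squared norm of each of their convex combinations up to $\gamma^2/8$. Assume both events.

First we show that active residuals shrink. A captured set has $|I_w|\ge20\tau/\gamma$. Its mean residual $\bar e$ has $\|G\bar e\|\ge\gamma/2$, so $\|\bar e\|\ge\gamma/\sqrt8$. The noisy mean is within $\gamma/20$ of $\bar e$, and hence
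$$\langle\bar e,a_w\rangle\ge\|\bar e\|-\gamma/10\ge\gamma/4.$$
Thus at least a $\gamma/8$ fraction of $I_w$ adds the atom. The sum of $\|e_i\|^2$ over the active records is therefore multiplied by at most $1-\gamma^3/512$ in each round. After $M$ rounds, every active record has $\|e_i\|<\gamma$.

Now fix $u$ and a round. Let $I$ be the set of records that became inactive in this round and have $\langle e_i,u\rangle\ge\gamma$, and suppose $I\ne\emptyset$. Every convex combination of their residuals has norm at least $\gamma$. So the convex hull of $\{Ge_i:i\in I\}$ is at distance at least $0.93\gamma$ from the origin. Hence some unit vector has inner product at least $0.93\gamma$ with all these points.

Since $\|Ge_i\|\le1.07$, some $w\in W$ has $\langle Ge_i,w\rangle\ge\gamma/2$ for all $i\in I$. The records of $I$ were not captured, so $I\subseteq I_w$ and the test for $w$ said no. Thus $|I|\le22\tau/\gamma$. Take $\beta_1=22M\tau/\gamma$. □

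**Lemma 4.7.** *Fix $\eta\in(0,1]$. There is a polynomial-time $(\alpha,\delta)$-private algorithm that outputs a set $X\subset B(0,2)$ of size $n^{O_\eta(1)}$. The transcript, the index $i$ and the point $p_i$ determine a proxy $x_i\in X$. W.h.p., every $q\in\mathbb R^d$ satisfies*
$$\big|\|x_i-q\|-\|p_i-q\|\big|\le\eta$$
*for all but $\beta_2=\sqrt d\cdot\operatorname{poly}(1/\eta,\ln(n/\delta))/\alpha$ records.*

**Proof.** Let $\gamma=\eta^2/20$, and let $c_1$ be a large constant. If $d\le c_1\gamma^{-4}\ln n$, take $X$ to be an $\eta$-net of the unit ball.

Otherwise apply Lemma 4.6, and write $p_i=m_i+e_i$ with $m_i\in V_i$. Then publish independent uniform unit vectors $u_1,\dots,u_n$. W.h.p., $|\langle u_i,m_i\rangle|\le\gamma$ for all $i$, and $|\langle u_i,u_j\rangle|\le\gamma^2/2$ for all $i\ne j$. If $t$ of the $u_i$ have inner product at least $\gamma$ with one unit vector, then $\gamma^2t^2\le t+\gamma^2t^2/2$, so $t\le2/\gamma^2$.

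Consider each subspace spanned by at most $64/\gamma^2$ atoms and one $u_i$. Put a $\gamma$-net of its ball of radius 2 into $X$. Let $y_i=m_i+\|e_i\|u_i$, and let $x_i\in X$ be within $\gamma$ of $y_i$. We have
$$\|y_i-q\|^2-\|p_i-q\|^2=2\|e_i\|\langle u_i,m_i-q\rangle+2\langle e_i,q\rangle.$$
For all but $2\beta_1+4/\gamma^2$ records, this has magnitude at most $2\gamma+4\gamma\|q\|$.

If $\|q\|\le2$, the two distances then differ by at most $\sqrt{10\gamma}$. If $\|q\|>2$, divide by $\|p_i-q\|\ge\|q\|-1$ to see that they differ by at most $10\gamma$. In both cases, adding the rounding error $\gamma$ gives at most $\eta$. □

**Proof of Theorem 4.3.** Let $\eta=\epsilon/3$ and $\zeta=\epsilon/8$. With half of the privacy budget, apply Lemma 4.7, and let $\mu$ be the database of proxies. With the other half, apply Theorem 3.1 to $\mu$, using the auditor of Section 4.1. Output $C=\sum_j\nu_j$.

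Given the first transcript, changing a record changes only its own proxy. So the algorithm is private. Both $|X|$ and $H$ are $n^{O_\epsilon(1)}$, which gives the running time and $\beta_0=O_\epsilon(\Lambda^{O(1)})/\alpha$.

Apply Lemma 4.5 to each pair $(\mu_j,\nu_j)$ and sum over $j$. This compares $\mu$ and $C$, in both directions, with gap $2\eta$, factor $1+\epsilon$ and additive error $O(kK\beta_0\log n)$. For each $F$, all but $k\beta_2$ records have $|F(p_i)-F(x_i)|\le\eta$. So $P$ and $C$ are $(\epsilon,\beta)$-close with
$$\beta=O(kK\beta_0\log n+k\beta_2).$$
Finally, $K=O(k\epsilon^{-1}\ln n)^{\lceil288/\epsilon^2\rceil}$. □

### 4.3 Tail Coresets at All Scales

Let $\eta=\epsilon/16$, $J=\lceil\log_2(1/\lambda)\rceil$ and $\theta=\eta/(k(J+1))$. Put $M=\lceil\theta^{-1}\ln n\rceil+1$. We may assume $M\le n$, since otherwise the bound of Theorem 4.1 exceeds $n$.

Section 5 privately computes at most $M$ balls $B_1,B_2,\dots$, with radii $R_i\in\{2\lambda,4\lambda,\dots,2^{J+1}\lambda\}$. Let $P_i$ consist of the records whose first containing ball is $B_i$. Call the records outside $B_1\cup\dots\cup B_{i-1}$ *remaining at step $i$*, and let $n_i$ be their number. W.h.p. the following hold.

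- **(a)** If $R_i>2\lambda$, every ball of radius $R_i/4$ contains at most $3\theta n_i$ of the records remaining at step $i$.
- **(b)** Every $P_i$ is nonempty, and at most $\beta_3=O_\epsilon(k^2\sqrt d\,\Lambda^{O(1)})/\alpha$ records lie in no ball.

**Proof of Theorem 4.1.** Compute the balls with privacy parameters $(\alpha/2,\delta/2)$. Rescale each $B_i$ to the unit ball and apply Theorem 4.3 to $P_i$, with accuracy $\eta$ and privacy parameters $(\alpha/4,\delta/4)$. Undo the rescaling to obtain $C_i$, and output $C=\sum_iC_i$.

Changing a record affects at most two pieces, so the algorithm is private. Each $B_i$ meets the unit ball and has radius at most 4, so $C$ lies in a ball of constant radius.

Fix $Q$ and omit it from the notation. Let $\beta_4$ be the additive error from Theorem 4.3. For every real $s$,
$$T_{C_i}(s+\eta R_i)\le(1+\eta)T_{P_i}(s)+\beta_4,\qquad T_{P_i}(s+\eta R_i)\le(1+\eta)T_{C_i}(s)+\beta_4.\tag{3}$$

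Fix $r\ge\lambda$, and call piece $i$ *large* if $R_i>8r$. For a large piece, let $a_i$ count its records at distance less than $R_i/4$ from $Q$. For other pieces let $a_i=0$. We claim that
$$\sum_ia_i\le6\eta\,T_P(2r).\tag{4}$$
Suppose there is a large piece, and let $i^*$ be the first one. For each center of $Q$ and each radius, apply (a) at the first large piece with that radius. This gives $\sum_ia_i\le3\theta k(J+1)n_{i^*}=3\eta n_{i^*}$. Since $R_{i^*}/4>2r$, property (a) also gives $T_P(2r)\ge(1-3k\theta)n_{i^*}\ge n_{i^*}/2$. This proves (4).

Next we show that every piece satisfies
$$T_{C_i}((1+\epsilon)r)\le(1+\eta)(T_{P_i}(r)+a_i)+\beta_4,$$
$$T_{P_i}((1+\epsilon)r)\le(1+\eta)T_{C_i}(r)+a_i+\beta_4.$$
If the piece is not large, then $\eta R_i\le\epsilon r$ and both follow from (3).

Suppose the piece is large. By (3) with $s=-\eta R_i$, the total weight of $C_i$ is at most $(1+\eta)|P_i|+\beta_4$. Since $|P_i|\le T_{P_i}(r)+a_i$, the first inequality follows. The second follows from (3), because $|P_i|=T_{P_i}(R_i/4)+a_i$ and $r+\eta R_i\le R_i/4$.

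Sum over the pieces and use (4) and (b):
$$T_C((1+\epsilon)r)\le(1+\eta)(1+6\eta)T_P(r)+M\beta_4,$$
$$(1-6\eta)\,T_P((1+\epsilon)r)\le(1+\eta)T_C(r)+M\beta_4+\beta_3.$$
Since $(1+\eta)/(1-6\eta)\le1+\epsilon$, the theorem holds with $\beta=2(M\beta_4+\beta_3)$. □

## 5. A PRIVATE BI-CRITERIA DECOMPOSITION

We use the densest-ball algorithm of Ghazi, Kumar and Manurangsi, with radius factor 2.

**Theorem 5.1 ([15]).** *There is an $(\alpha,\delta)$-private algorithm that takes at most $n$ points of the unit ball and a radius $\rho\le1$, and outputs a ball of radius $2\rho$. With probability $0.99$, this ball contains as many input points as any ball of radius $\rho$, up to an additive $\frac{\sqrt d}{\alpha}\operatorname{polylog}\frac{nd}{\alpha\delta\rho}$. The running time is polynomial in $n$, $d$ and $\ln\frac1{\delta\rho}$.*

Keep $J,\theta,M$ from Section 4.3. Perform the following step at most $M$ times on the remaining records. All counts are released with Laplace noise, and $\tau$ is an error bound set below.

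1. Let $\tilde n$ be the noisy number of remaining records. Stop if $\tilde n\le10\tau/\theta$.
2. For each $0\le j<J$, run Theorem 5.1 with $\rho=2^j\lambda$ independently $O(\log n)$ times. The outputs are the candidates of scale $j$. The only candidate of scale $J$ is $B(0,2^{J+1}\lambda)$.
3. Among the candidates with noisy count at least $2\theta\tilde n$, choose one of smallest scale. Output it and remove its records.

There are $O(M(J+1)\log n)$ private computations. Divide the privacy budget equally among them. There is then a bound $\tau=O_\epsilon(k\sqrt d\,\Lambda^{O(1)})/\alpha$ for which two events hold w.h.p. All counts are accurate to within $\tau$. At every step and scale, some candidate meets the guarantee of Theorem 5.1 with error $\tau$.

Assume these events. If step $i$ does not stop, then $0.9\tilde n\le n_i\le1.1\tilde n$. The candidate of scale $J$ contains all remaining records, so it qualifies. The chosen ball contains at least $2\theta\tilde n-\tau\ge\theta n_i$ records. Hence the procedure stops within $M$ steps and leaves at most $11\tau/\theta$ records. This proves (b).

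If the chosen scale is $j\ge1$, then no candidate of scale $j-1$ qualified. So every ball of radius $2^{j-1}\lambda=R_i/4$ contains at most $2\theta\tilde n+2\tau\le3\theta n_i$ remaining records. This proves (a).

## 6. A LOWER BOUND ON THE ADDITIVE ERROR OF EFFICIENT SCHEMES

A random $\ell$-clause has $\ell$ distinct uniformly chosen variables with uniform signs. An algorithm *refutes* formulas with $m$ clauses if it says "unsatisfiable" with probability at least $3/4$ on $m$ independent random clauses, and with probability at most $1/4$ on every satisfiable formula.

**Hypothesis 6.1.** *There is $c_0>0$ such that, for every sufficiently large constant $\ell$, no randomized polynomial-time algorithm refutes $\ell$-SAT formulas with $N$ variables and $\lceil N^{c_0\ell}\rceil$ clauses for all large $N$.*

This is a quantitative strengthening of the assumption of Daniely and Shalev-Shwartz [8], which follows Feige [10]. Known algorithms need about $N^{\ell/2}$ clauses [2], and so do constant-degree sum-of-squares proofs [21].

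**Theorem 6.2.** *Assume Hypothesis 6.1. There is $c>0$ such that the following holds for every sufficiently small constant $\epsilon$. No polynomial-time $(1,10^{-5}/n)$-private algorithm outputs, on every input and with probability at least $0.9$, an $(\epsilon,\beta,1)$-tail coreset with $\beta\le k^{c/\epsilon^2}\operatorname{poly}(d,\log n)$.*

The coreset of a formula can be decoded into a second formula, but the second may be as hard to refute as the first. We get around this by refuting the *distribution* of the output. Privacy forces this distribution to be nearly the same for almost all random formulas. We give a direct proof of the form of this principle [6] that we need.

**Lemma 6.3.** *Let $\mathcal B$ be a $(1,10^{-5}/n)$-private algorithm on $n$ records, with finite range. Let $\Phi$ consist of $n$ blocks of $b=10^6n$ independent samples from a distribution $D$. Let $\nu_\Phi$ be the law of the output of $\mathcal B$ on one uniformly chosen record from each block. Let $\nu_0$ be its law on $n$ fresh samples. Then $\mathbb E\operatorname{TV}(\nu_\Phi,\nu_0)\le0.01$.*

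**Proof.** Write $\delta=10^{-5}/n$. Fix $\Phi$ and a block. Let $\nu^z$ be the output law when the record taken from this block is set to $z$. The law $\nu_\Phi$ is an average of such laws, so privacy gives
$$\nu^z(y)\le e\,\nu_\Phi(y)+\delta_z(y),\qquad\delta_z\ge0,\qquad\sum_y\delta_z(y)\le\delta.$$

Let $\Phi'$ be obtained by replacing an entry $z$ of the block with $z'$. Then $\nu_{\Phi'}-\nu_\Phi=(\nu^{z'}-\nu^z)/b$, so
$$|\nu_{\Phi'}(y)-\nu_\Phi(y)|\le\big(e\,\nu_\Phi(y)+\delta_z(y)+\delta_{z'}(y)\big)/b.$$

Suppose nonnegative numbers satisfy $|f-f'|\le af+t$. Then $(\sqrt f-\sqrt{f'})^2\le4a^2f+2t$. Indeed, the left side is at most $(f-f')^2/f$, which suffices when $t\le af$, and at most $|f-f'|$, which suffices otherwise. Hence
$$\|\sqrt{\nu_\Phi}-\sqrt{\nu_{\Phi'}}\|_2^2\le4e^2/b^2+4\delta/b.$$

Let $\Psi$ be an independent copy of $\Phi$. The Efron–Stein inequality, applied to each $\sqrt{\nu_\Phi(y)}$, gives
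$$\mathbb E\|\sqrt{\nu_\Phi}-\sqrt{\nu_\Psi}\|_2^2\le nb\,(4e^2/b^2+4\delta/b)\le10^{-4}.$$
Total variation distance is at most the $\ell_2$ distance of the square roots. Since $\nu_0=\mathbb E\,\nu_\Psi$, convexity completes the proof. □

**Proof of Theorem 6.2.** Suppose that such an algorithm $\mathcal A$ exists, with $c=c_0/400$. Set
$$\ell=\lfloor1/(49\epsilon^2)\rfloor,\qquad k=N,\qquad n=\lfloor N^{c_0\ell/3}\rfloor.$$

*Encoding.* Assign unit vectors to the $2N$ literals, with pairwise inner products at most $1/(100\ell)$ in magnitude. Random vectors in dimension $d=O(\ell^2\log N)$ have this property with probability $1-o(1)$. Since $c/\epsilon^2\le c_0\ell/4$, we have $\beta=o(n)$.

Encode a clause as the normalized sum of the vectors of its literals. The squared distance from this point to a literal's vector is at most $2-1.96/\sqrt\ell$ if the literal is in the clause, and at least $2-0.04/\sqrt\ell$ otherwise. Let $r^2=2-1/\sqrt\ell$. Since $\epsilon\le1/(7\sqrt\ell)$, the radii $r/(1+\epsilon)$ and $(1+\epsilon)r$ both separate the two cases. Both radii are at least 1.

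For an assignment $x$, let $Q_x$ consist of the vectors of its $N$ true literals. If $P$ encodes $n$ clauses and $x$ violates $v_x$ of them, then $T_P(Q_x,\cdot)=v_x$ at both radii. So a valid coreset $C$ has total weight in $[n/3,3n]$ and satisfies
$$(v_x-\beta)/2\le T_C(Q_x,r)\le2v_x+\beta\qquad\text{for all }x.\tag{5}$$

*Decoding.* Decode a point $y$ as the clause formed by all literals whose vectors are at distance less than $r$ from $y$. Then $x$ violates this clause exactly when $\operatorname{dist}(y,Q_x)\ge r$.

Define an algorithm $\mathcal B$ on $n$ clauses as follows.

1. Negate a uniformly random subset of the variables, encode the clauses, and run $\mathcal A$.
2. Sample $s=2^{\ell+8}$ points of $C$ independently, in proportion to their weights, and decode them. If $C$ is empty, sample nothing.
3. Discard the clauses with more than $\ell+12$ literals, undo the negations, and output the remaining list.

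This algorithm is as private as $\mathcal A$, and its range has size $N^{O_\ell(1)}$. Let $E_x$ be the event that $x$ violates some output clause.

If $x$ satisfies all the input clauses, then (5) gives, for large $N$,
$$\Pr[E_x]\le0.1+3s\beta/n\le0.2.\tag{6}$$

Now let the input be random, and fix any $x$. Let $x'$ be $x$ after the negations of step 1. It is uniform and independent of the input and the coins of $\mathcal A$. We use three facts.

- With probability at least $0.89$, the coreset is valid and $x'$ violates at least $2^{-\ell}n/2$ input clauses of $\mathcal A$. By (5), it then violates at least a $2^{-\ell}/16$ fraction of the weight of $C$.
- By independence, the violated clauses with more than $\ell+12$ literals carry an expected fraction at most $2^{-\ell-13}$ of the weight. This fraction exceeds $2^{-\ell}/32$ with probability at most $2^{-8}$.
- The $s$ samples miss a set with weight fraction at least $2^{-\ell}/32$ with probability at most $e^{-8}$.

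Hence the law $\nu_0$ of $\mathcal B$ on random clauses satisfies
$$\nu_0(E_x)\ge0.8\qquad\text{for every }x.\tag{7}$$

*Refutation.* Given a formula with $\lceil N^{c_0\ell}\rceil\ge10^6n^2$ clauses, arrange the first $10^6n^2$ into blocks $\Phi$ as in Lemma 6.3. Both $\nu_\Phi$ and $\nu_0$ can be sampled efficiently, and their range has polynomial size. So polynomially many samples estimate their total variation distance to within $0.05$, with probability $0.99$. Say "unsatisfiable" if the estimate is at most $0.5$.

If the formula is satisfiable, (6) and (7) show that the distance is at least $0.6$. If it is random, Lemma 6.3 and Markov's inequality show that the distance is at most $0.45$ with probability at least $0.97$. This contradicts Hypothesis 6.1. □

## APPENDIX

## A. TOOLS FOR DIFFERENTIAL PRIVACY

**Composition and Noise.** We use the following facts from [9]. Privacy is preserved by post-processing, and both parameters add under adaptive composition. Adding $\operatorname{Lap}(\Delta/\alpha)$ to a number of sensitivity $\Delta$ is $(\alpha,0)$-private. For $\alpha<1$, adding $\mathcal N(0,\sigma^2I)$ to a vector of $\ell_2$-sensitivity $\Delta$ is $(\alpha,\delta)$-private if $\sigma>\Delta\sqrt{2\ln(1.25/\delta)}/\alpha$.

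**Sweeps.** A *sweep* is a finite, adaptively chosen sequence of tests. A test consists of a set $A$ of possible records, a function $\phi$ with values in $[-1,1]$ that vanishes outside $A$, and a threshold. The answer is yes if $\sum_i\phi(p_i)+\operatorname{Lap}(b)$ exceeds the threshold. After a yes, the sets of all later tests must be disjoint from $A$.

The next lemma is a case of the charging arguments in [16, 19, 7].

**Lemma A.1.** *If $b\ge20\ln(2/\delta)/\alpha$, the answers of a sweep are $(\alpha,\delta)$-private, regardless of the number of tests.*

**Proof.** Fix two neighboring databases. Call a test *critical* if its set contains either version of the differing record. Other tests incur no privacy loss, and at most two critical tests are answered yes.

Let $a=2/b\le1/2$. Consider a critical test whose probabilities of yes are $\pi$ and $\pi'$ on the two databases. Either answer has privacy loss at most $a$. Moreover, a no has loss at most $4a\pi$. This is clear if $\pi\ge1/4$. Otherwise $\pi'\le e^a\pi<1/2$, and
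$$\ln\frac{1-\pi}{1-\pi'}\le\frac{\pi'-\pi}{1-\pi'}\le2(e^a-1)\pi\le4a\pi.$$

Run the sweep on the first database. Let $S_t$ be the sum of $\pi$ over the first $t$ critical tests. Since $e^\pi(1-\pi)\le1$, the process $e^{S_t}\mathbf 1[\text{all }t\text{ answers are no}]$ is a supermartingale. So the sum of $\pi$ before the first critical yes exceeds $u=\ln(2/\delta)$ with probability at most $\delta/2$. The same holds between the first and the second critical yes, and no critical test follows the second.

With probability at least $1-\delta$, the total privacy loss is therefore at most $2a+8au\le10au\le\alpha$. □
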